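# Marginal means are optimal to leading order for one-shot optimization of Gaussian processes with effect hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal means give a simple way to recommend an input after a one-shot computer experiment, but their existing guarantees require that interactions do not move the optimizer. We prove an optimality theorem with no such requirement. Suppose that, after a known monotone transformation, the objective is a Gaussian process on $d$ inputs whose kernel is dominated by a product kernel in which each $j$-factor effect has variance of order $d^{-j}$. Optimality gaps are then at most of order $\sqrt d$. We show that every one-shot method with $o(d^{p+1})$ runs, whatever its design and computational cost, is matched to within $\varepsilon\sqrt d$ in expected gap by a method with $O(d^p)$ runs. That method samples from a suitable product distribution, estimates the marginal means of order at most $p$, and minimizes the resulting fit over a trust region. Marginal means also suffice for any fixed number of adaptive batches. For an isotropic prior with an additive part and squared-exponential interactions, we characterize the optimal one-shot gap. It drops at every integer exponent, and equals $\sqrt d\,e^{O(p)}/p!$ when $d^p\ll n\ll d^{p+1}$. For two-level inputs with kernel $\exp(-\theta|x-y|^2/d)$ and $d\ll n\ll d^2$, the classical analysis of marginal means is asymptotically optimal if and only if $\theta\le\pi$.

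## 1 Introduction

When a single simulator run takes days, the runs of a computer experiment are often launched together. The experimenter picks a design $x_1,\dots,x_n$, observes a black-box function $f$ there, and recommends an input with a small value of $f$. One may report the best run ("pick-the-winner", PW) or minimize a fitted surrogate. A third option, going back to Taguchi (1986), sets each input to the level with the best marginal mean. Kim, Mak, Schuetz and Poon (2025) developed this idea for continuous simulators under the name BOMM. They found it effective with about $10d$ runs in $d$ dimensions.

The theory of marginal means rests on assumptions under which interactions leave the optimizer unchanged (Wu, Mao and Ma, 1990; Mak and Wu, 2019). Kim et al. (2025) state a rate for functions that are exactly additive after a transformation, and prove consistency under a "first-order dominating" condition. They leave open both the rates under their Gaussian process (GP) model with interactions and the theory of a batch-sequential version. Behind these lies a more basic question: *when runs are limited and interactions are substantial, can any design and any estimator do better than marginal means?*

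We show that the answer is no, to leading order in high dimensions, for GP priors that obey effect hierarchy (Assumption 1). The design distribution must be chosen appropriately, and the recommendation must stay in a trust region. There are three main results.

1. Marginal means of order at most $p$, computed from $O(d^p)$ runs, match every one-shot method with $o(d^{p+1})$ runs (Theorem 1). In particular, ordinary marginal means from $O(d)$ runs match every subquadratic experiment.
2. The same reduction holds for any fixed number of adaptive batches (Theorem 2).
3. For the isotropic form of the prior used by BOMM, with interaction length-scales of order $\sqrt d$, we characterize the optimal one-shot gap between consecutive powers of $d$. It decreases strictly at each power (Theorem 3), so both exponents in Theorem 1 are sharp.

These are average-case results, with gaps measured on the transformed scale. The prior and the transformation are taken as known, as in the GP analysis of Kim et al. (2025). For the isotropic prior and $p=1$, we also allow an arbitrary unknown increasing transformation.

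Section 2 describes the model and earlier work. Section 3 gives the estimator and its optimality. Section 4 evaluates the optimal gap, and Section 5 concludes. All proofs are in the appendices.

## 2 Background and Motivation

### 2.1 Gaussian process modeling

Let $\mathcal X=T^d$, where $T\subset[0,1]$ is compact and has at least two points. The main cases are $T=[0,1]$ and $T=\{0,1\}$. Let $f=\phi\circ h$, where $\phi$ is strictly increasing and $h$ is a continuous centered GP with kernel $K$. When $\phi$ is known, a run reveals a value of $h$. We write $K\preceq K'$ if $K'-K$ is positive semidefinite, and $|\cdot|$ for the Euclidean norm.

**Assumption 1 (effect hierarchy).** There are $M\ge1$ and covariance kernels $k_1,\dots,k_d$ on $T$ such that
$$K(x,y)\preceq M\prod_{l=1}^d\Big\{1+\frac{k_l(x_l,y_l)}{d}\Big\},\tag{1}$$
where $k_l(t,t)\le M$ and $k_l(s,s)+k_l(t,t)-2k_l(s,t)\le M(s-t)^2$.

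Product kernels are a standard way to express effect hierarchy (Joseph, 2006). Condition (1) makes each individual interaction small. It allows interactions to carry most or all of the total variance, and it requires neither symmetry nor independence among effects.

The transformed approximate additive GP (TAAG) of Lin and Joseph (2020), on which BOMM is built, has kernel
$$K(x,y)=(1-\eta)\sum_l w_l\,r_{A,l}(x_l,y_l)+\eta\exp\Big\{-\sum_l\vartheta_l(x_l-y_l)^2\Big\}.\tag{2}$$
It satisfies Assumption 1 for every $\eta\in[0,1]$ if $w_l,\vartheta_l=O(1/d)$ and the correlations $r_{A,l}$ obey $1-r_{A,l}(s,t)=O((s-t)^2)$, uniformly in $l$ (Appendix F). This scaling of $\vartheta_l$ keeps typical pairs of inputs correlated, and is the one recommended by Hvarfner, Hellsten and Nardi (2024).

### 2.2 Existing methods and guarantees

A *linear measurement* is a centered random variable that is jointly Gaussian with $h$. Examples are a value of $h$, a value with Gaussian noise, and a partial derivative. An *$r$-batch method* makes linear measurements in $r$ batches, each chosen using the earlier ones, and outputs $\hat x\in\mathcal X$. It may randomize and has unlimited computing power. The one-shot case is $r=1$. We set
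$$\mathrm{gain}(\hat x)=-\frac{\mathbb E\,h(\hat x)}{\sqrt d},\qquad \mathrm{gap}(\hat x)=\frac{\mathbb E\{h(\hat x)-\min h\}}{\sqrt d}.\tag{3}$$
Both are bounded under Assumption 1, and a blind guess has gain zero. Any method with $n$ measurements has gain $O(\sqrt{n/d})$. One-shot PW has gain $O(\sqrt{\log n/d})$, which vanishes for every polynomial budget.

The closest earlier results are of three kinds.

- *Design and Bayesian optimization.* Frey and Wang (2006) compute the expected improvement of particular plans under random two-factor interactions. Wüthrich, Schölkopf and Krause (2021) bound the regret of GP optimization in the worst case over kernels. Singhvi, Zou and Bhattacharjee (2026) find the exact Bayes regret of a high-dimensional bandit with linear rewards.
- *Prediction.* Ghorbani, Mei, Misiakiewicz and Montanari (2021) show that kernel regression on $d^p\ll n\ll d^{p+1}$ uniform points of the sphere learns only the polynomial part of degree at most $p$. Our thresholds are the same, but our design is arbitrary and our loss is incurred at a point chosen from the data.
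- *Optimization of random functions.* For spin glasses, El Alaoui, Montanari and Sellke (2021) and Huang and Sellke (2021) study the limits of message-passing and Lipschitz algorithms. Benning and Döring (2026) analyze gradient span algorithms on isotropic GPs. These works restrict the form of the algorithm, whereas we restrict only its measurements.

### 2.3 A motivating example

Prediction bounds do not settle the optimization problem. On $\{0,1\}^d$, take
$$h(x)=d^{-1}\sum_{l<l'}G_{ll'}(2x_l-1)(2x_{l'}-1)$$
with independent standard normal coefficients. All uniform main effects vanish, and $o(d^2)$ measurements explain a vanishing fraction of the variance of $h$.

Now hold half of the inputs fixed. Each remaining input acquires a main effect of order $d^{-1/2}$, and a fold-over design with $d$ runs finds these effects exactly. Choosing the better level of each input gives a gain bounded away from zero. A design can thus turn interactions into main effects by changing its marginal distributions. Theorem 1 says that, below $d^2$ runs, a design can do essentially nothing more.

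## 3 Optimality of Marginal Means

### 3.1 The estimator

Let $T_L\subset T$ contain one point from each interval $[(i-1)/L,i/L]$ that meets $T$. Let $\nu=\bigotimes_l\nu_l$ be a product distribution with full support on $T_L^d$. For $S\subset\{1,\dots,d\}$, the marginal mean is $m_S(x)=\int h(x_S,y_{-S})\,d\nu(y)$. The marginal means of order at most $p$ determine the truncated ANOVA expansion
$$h^{\le p}=\sum_{|S|\le p}\ \sum_{S'\subset S}(-1)^{|S\setminus S'|}m_{S'},\qquad h^{>p}=h-h^{\le p}.\tag{4}$$

Draw a design $D=(X^1,\dots,X^N)$ independently from $\nu$. Estimate $m_S(x)$ by the sum of the responses with $X^i_S=x_S$, divided by the expected number of such runs. Substitution in (4) gives the *marginal-means fit*
$$\hat h(x)=\frac1N\sum_{i=1}^Nh(X^i)\,Q(X^i,x),\qquad Q(y,x)=\sum_{|S|\le p}\prod_{l\in S}\Big(\frac{1\{y_l=x_l\}}{\nu_l(x_l)}-1\Big).\tag{5}$$
Given a trust region $B\subset T_L^d$, the estimator is
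$$\hat x=\arg\min_{x\in B}\hat h(x).\tag{6}$$
For $p=1$, uniform $\nu$ and $B=T_L^d$, this is the classical analysis of marginal means. In general we take
$$B=\Big\{x\in T_L^d:\ \mathrm{Var}\Big(\mathbb E\big[h^{>p}(x)\,\big|\,h(X^1),\dots,h(X^N)\big]\Big)\le\delta^2\Big\},\tag{7}$$
where the design is held fixed in the variance. These are the points at which the experiment says little about the omitted interactions. The region does not depend on the responses. If it is empty, we replace it by one fixed grid point.

### 3.2 One-shot optimality

**Theorem 1.** *Suppose Assumption 1 holds. For every integer $p\ge1$ and every $\varepsilon>0$, there are constants $C,L,\delta$, depending only on $(M,p,\varepsilon)$, and a product distribution $\nu$ on $T_L^d$ with the following property. If $Cd^p\le N\le d^{p+1}/C$, then the estimator (6) with region (7) satisfies*
$$\mathrm{gap}(\hat x)\le\mathrm{gap}(\tilde x)+\varepsilon$$
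*for every one-shot method $\tilde x$ that makes at most $d^{p+1}/C$ linear measurements.*

The proof is in Appendix B. The theorem has three consequences. First, the competitor may be the Bayes rule for the best possible design, so no surrogate improves on (6) at leading order. Second, the search over designs reduces to the choice of $d$ univariate distributions. Third, budgets proportional to $d$, as in the $10d$ rule of Loeppky, Sacks and Welch (2009), have the right order. With $o(d)$ runs nothing is gained, and beyond a large multiple of $d$ little more is gained until the budget is of order $d^2$.

The proof first modifies the competitor, at small cost, so that additive statistics of its output fluctuate as little as they would under a product distribution. The interactions of order above $p$ at such an output are spread over about $d^{p+1}$ directions, so the measurements miss them. The design $\nu$ is the product of the marginal laws of this output.

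### 3.3 Batch-sequential optimality

A *marginal-means batch* of size $N$ selects a product distribution, runs $N$ independent draws from it, and keeps only the design and the fit (5).

**Theorem 2.** *Suppose Assumption 1 holds. For all integers $p,r\ge1$ and every $\varepsilon>0$, there is $C=C(M,p,r,\varepsilon)$ with the following property. Let $\tilde x$ be any $r$-batch method with at most $d^{p+1}/C$ linear measurements, and let $N\ge Cd^p$. Then some randomized method made of $r$ marginal-means batches of size $N$ has gap at most $\mathrm{gap}(\tilde x)+\varepsilon$.*

The proof is in Appendix C. It replaces the batches one at a time, using the fact that Assumption 1 is preserved by conditioning.

## 4 Optimality Gaps under the TAAG Prior

### 4.1 The optimal gap

**Assumption 2.** The kernel is (2) with $w_l=1/d$, $r_{A,l}=r_A$ and $\vartheta_l=\theta/d$. The set $T$, the correlation $r_A$, and the numbers $\eta\in(0,1]$ and $\theta>0$ do not depend on $d$. Moreover, $1-r_A(s,t)=O((s-t)^2)$.

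Write $h=A+Z$ for the additive and squared-exponential parts. For a center $\mu\in[0,1]^d$, put $z=(x-\mu)/\sqrt d$. The Taylor expansion of $e^{\theta|z|^2}Z$ at $\mu$ gives $Z=\sum_{j\ge0}Z_{\mu,j}$. The $Z_{\mu,j}$ are independent GPs with kernels
$$\eta\,e^{-\theta|z|^2-\theta|z'|^2}\,(2\theta\langle z,z'\rangle)^j/j!.$$
Define
$$Y_{\mu,p}=A+\sum_{j\le p}Z_{\mu,j},\qquad v_p=\max_\mu\frac{\mathbb E\max_{\mathcal X}Y_{\mu,p}}{\sqrt d},\qquad v_\infty=\frac{\mathbb E\max_{\mathcal X}h}{\sqrt d}.$$
These numbers depend on $d$.

The trust region now has a simple form. If $\nu$ has mean $\mu$ and average coordinate variance $s$, its *shell* is
$$B=\big\{x\in T_L^d:\ \big|\,|x-\mu|^2/d-s\,\big|\le d^{-1/4}\big\}.\tag{8}$$
The recommendation is thus kept as far from the center as a typical design point.

**Theorem 3.** *Suppose Assumption 2 holds, and fix an integer $p\ge1$.*

*(i) Let $n/d^p\to\infty$ and $n/d^{p+1}\to0$ as $d\to\infty$. The smallest gap of a one-shot method with $n$ runs is $v_\infty-v_p+o(1)$. For each $\varepsilon>0$, there are $L$ and product distributions $\nu$ for which the estimator (6), with $N=n$ and the shell (8), has gap at most $v_\infty-v_p+\varepsilon$ for all large $d$.*

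*(ii) There are $c,C>0$, depending only on $(T,r_A,\eta,\theta)$, such that for all $d\ge d_0(p)$,*
$$\frac{c^p}{p!}\le v_{p+1}-v_p\le v_\infty-v_p\le\frac{C^p}{p!}.$$

The proof is in Appendix D. As a function of $\log n/\log d$, the optimal gap is a staircase with a step at every positive integer. No fixed polynomial budget drives it to zero. A limiting gap of at most $\varepsilon$ requires, and is achieved with,
$$n=d^{(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)}$$
runs, where first $d\to\infty$ and then $\varepsilon\to0$.

### 4.2 Subquadratic budgets

For $p=1$, the optimal gain reduces to a problem in one input.

**Proposition 4.** *Suppose Assumption 2 holds. Let $A_1$ be a centered GP on $T$ with kernel $(1-\eta)r_A$, and let $\gamma$ be an independent standard normal variable. Then*
$$\lim_{d\to\infty}v_1=\sup\Big\{\mathbb E A_1(X)+\sqrt{2\eta\theta}\;e^{-\theta\,\mathbb E(X-U)^2}\,\mathbb E[\gamma X]\Big\}.\tag{9}$$
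*The supremum is over all couplings in which $X\in T$, and $U\in[0,1]$ is independent of $(A_1,\gamma)$.*

This formula lets us assess marginal means as they are usually applied, with uniform weights and no trust region. Let $F$ be the standard normal distribution function and put $I(u)=F'(F^{-1}(u))$.

**Corollary 1.** *Suppose Assumption 2 holds with $\eta=1$. Let $n/d\to\infty$ and $n/d^2\to0$.*

*(a) If $T=\{0,1\}$, the optimal one-shot gain tends to $\max_{0<u<1}\sqrt{2\theta}\,e^{-\theta u(1-u)}I(u)$. The gain of the classical analysis of marginal means tends to $\sqrt{\theta/\pi}\,e^{-\theta/4}$. The two limits agree if and only if $\theta\le\pi$.*

*(b) If $T=[0,1]$, coordinatewise minimization of the exact uniform marginal means has limiting gain $\sqrt{\theta/\pi}\,e^{-\theta/4}$. As $\theta\to\infty$ this tends to zero, whereas the optimal limiting gain tends to $e^{-1/2}$.*

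In part (a), main effects carry a limiting fraction $(\theta/2)/(e^{\theta/2}-1)$ of the variance of $h$ about its grand mean. This is about 41% at $\theta=\pi$, so Taguchi's rule can be optimal even when interactions carry most of the variance. Part (b) shows the cost of unrestricted coordinatewise minimization: it moves to corners where the marginal means are no longer predictive.

### 4.3 Unknown transformations

**Proposition 5.** *For $p=1$, the guarantee for the shell estimator in Theorem 3(i) still holds if each response $h(X^i)$ in (5) is replaced by $F^{-1}(\mathrm{rank}_i/(n+1))$. Here $\mathrm{rank}_i$ is the rank of $f(X^i)$, with ties broken arbitrarily.*

Under Assumption 2 and for $d\ll n\ll d^2$, an unknown increasing $\phi$ therefore costs nothing at leading order. The last three results are proved in Appendix E.

## 5 Conclusion

Under a GP prior with effect hierarchy, marginal means from a well-chosen product design contain all that a one-shot experiment, or a fixed number of batches, can use at leading order. The budget decides how many orders of marginal means are needed. No assumption is made that interactions leave the optimizer in place.

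Several questions remain. For general priors we prove that a good $\nu$ exists but give no efficient way to find it, and (6) may be hard to compute. We do not determine the exact gain when $n/d^p$ is constant, and our constants are not meant for small $d$. Unknown transformations for $p\ge2$ are also not covered.

## Appendix A. Preliminary lemmas

Since $h$ and $-h$ have the same law, **all proofs are written for maximization**. The *value* of a method is $\mathbb Eh(\hat x)$.

Write $h(x)=\langle G,\Phi(x)\rangle$, where $G$ is an isonormal Gaussian process on an infinite-dimensional separable Hilbert space. A linear measurement is $\langle G,u\rangle$ for a vector $u$. The vectors $\Phi^{\le p},\Phi^{>p},\hat\Phi$ are obtained by applying (4) and (5) to $\Phi$. Constants $C_0$ depend only on $M$. Constants $C_1$ may also depend on $p$, on $L\ge2$, and on two parameters $\beta,\lambda\in(0,1)$ introduced below.

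The first two lemmas are standard; compare Russo and Zou (2020) and Meka, Reingold and Tal (2019).

**Lemma 1.** *If $J$ takes at most $k$ values, with any dependence on $G$, and the vectors $w_j$ are fixed, then $|\mathbb E\langle G,w_J\rangle|\le(2\log k\cdot\mathbb E\|w_J\|^2)^{1/2}$.*

*Proof.* Let $\alpha_j=\mathbb P(J=j)$. Jensen's inequality and the Gaussian moment generating function give $|\mathbb E[\langle G,w_j\rangle\mid J=j]|\le\|w_j\|\sqrt{2\log(1/\alpha_j)}$. Average over $j$ and apply Cauchy–Schwarz. ∎

**Lemma 2.** *For $\xi\in\mathbb R^d$, let $\rho=|\sum_l\xi_l|+|\xi|$. The elementary symmetric polynomials satisfy $|\sigma_j(\xi)|\le e\rho^j$.*

*Proof.* For complex $w$ we have $|\prod_l(1+w\xi_l)|\le\exp(|w||\sum_l\xi_l|+|w|^2|\xi|^2/2)$. Apply Cauchy's estimate on the circle $|w|=1/\rho$. ∎

**Lemma 3.** *Let $\varphi_l$ be a feature map for $k_l$. For any product distribution $\nu$, put $\zeta_l=\varphi_l-\int\varphi_l\,d\nu_l$ and*
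$$\Psi(x)=\bigotimes_l\big(1,\sqrt{2/d}\,\zeta_l(x_l)\big)=\bigoplus_S\Psi_S(x),\qquad \Psi_S(x)=\bigotimes_{l\in S}\sqrt{2/d}\,\zeta_l(x_l).$$
*There is an operator $\Lambda$ with $\|\Lambda\|\le C_0$ and $\Phi=\Lambda\Psi$. Moreover, $\Phi^{>p}=\Lambda\Psi^{>p}$, where $\Psi^{>p}=\bigoplus_{|S|>p}\Psi_S$.*

*Proof.* Let $k_l^\nu(s,t)=\langle\zeta_l(s),\zeta_l(t)\rangle$. Then $k_l\preceq2M+2k_l^\nu$, so $1+k_l/d\preceq(1+2M/d)(1+2k_l^\nu/d)$. By the Schur product theorem, $K(x,y)\preceq Me^{2M}\langle\Psi(x),\Psi(y)\rangle$. Hence $\Psi(x)\mapsto\Phi(x)$ extends to an operator with the stated bound. Each $\Psi_S$ depends only on $x_S$ and is centered in each of its variables, so $\Lambda\Psi_S$ is the ANOVA component of $\Phi$ indexed by $S$. ∎

In particular, $\|\Phi\|$ and $\|\Phi^{\le p}\|$ are at most $C_0$. Taking $\nu$ to be the point mass at $y$ gives $\|\Phi(x)-\Phi(y)\|\le C_0|x-y|/\sqrt d$. Dudley's entropy bound then yields
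$$\mathbb E\sup_{|x-y|\le u\sqrt d}|h(x)-h(y)|\le C_0u\sqrt{d\log(2/u)},\qquad 0<u\le1.\tag{A.1}$$
Rounding an output to $T_L^d$ therefore costs at most $C_0\sqrt{d\log(2L)}/L$ in value.

Call a random point $X\in T_L^d$ *diffuse* if its marginals satisfy $\nu_l(t)\ge\lambda/L$ for all $t\in T_L$ and, for all functions $q_l:T_L\to[-1,1]$,
$$\mathbb E\Big|\frac1d\sum_l\{q_l(X_l)-\mathbb Eq_l(X_l)\}\Big|^{2p+2}\le C_1d^{-p-1}.\tag{A.2}$$
Its coordinates need not be independent.

**Lemma 4.** *Let $X$ be diffuse, and define $\Phi^{>p}$ using the product of its marginals. For every fixed orthogonal projection $P$ of rank at most $n$,*
$$\mathbb E\|P\Phi^{>p}(X)\|^2\le C_1(n/d^{p+1})^{1/2}.$$

*Proof.* Let $w$ be a bounded random vector, $w'$ an independent copy, and $\Gamma$ an operator of rank at most $n$. Cauchy–Schwarz for the Hilbert–Schmidt inner product gives
$$\mathbb E\|\Gamma w\|^2=\langle\Gamma^*\Gamma,\mathbb E\,w\otimes w\rangle\le\|\Gamma\|^2\big(n\,\mathbb E\langle w,w'\rangle^2\big)^{1/2}.\tag{A.3}$$
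Take $\Gamma=P\Lambda$ and $w=\Psi^{>p}(X)$. Then $\langle w,w'\rangle=\sum_{j>p}\sigma_j(\xi)$, where $\xi_l=2k_l^\nu(X_l,X_l')/d$ and $|\xi_l|\le8M/d$.

This sum is at most $e^{8M}$ in absolute value. When $\rho\le1/2$ it is at most $2e\rho^{p+1}$, by Lemma 2. Thus it is always at most $C_1\rho^{p+1}$. Given $X'$, the sum $\sum_l\xi_l$ is a centered additive function of $X$, and $|\xi|\le8M/\sqrt d$. So (A.2) gives $\mathbb E\rho^{2p+2}\le C_1d^{-p-1}$. ∎

The next lemma makes the output of any method diffuse. Its first step is a low-entropy decomposition in the spirit of Austin (2018) and Eldan (2020), obtained from the quantization criterion of Chou, Lookabaugh and Gray (1989).

Its second step uses Talagrand's (1996) transportation inequality in triangular form (Bogachev, Kolesnikov and Medvedev, 2005). Let $\gamma$ be a standard normal vector and $E$ a set with $\mathbb P(\gamma\in E)=\alpha>0$. There is a map $\tau$, whose $s$-th coordinate depends only on $\gamma_1,\dots,\gamma_s$, such that $\tau(\gamma)$ has the law of $\gamma$ given $\gamma\in E$, and $\mathbb E|\tau(\gamma)-\gamma|^2\le2\log(1/\alpha)$.

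**Lemma 5.** *Let $g:T_L^d\to\mathbb R$ be fixed. Consider a deterministic method with fixed batch sizes and output $x\in T_L^d$. There is a deterministic method with the same batch sizes whose output $x'$ satisfies*
$$\mathbb E(g+h)(x')\ge\mathbb E(g+h)(x)-C_0\sqrt{\beta d}$$
*and, for all $q_l:T_L\to[-1,1]$ and $t>0$,*
$$\mathbb P\Big(\frac1d\sum_l\{q_l(x'_l)-\mathbb Eq_l(x'_l)\}\ge t\Big)\le e^{1-\beta dt^2/L}.\tag{A.4}$$

*Proof.* **Step 1.** Let $\chi(x)=d^{-1/2}(1\{x_l=t\})_{l,t}$, a unit vector. Among partitions of $T_L^d$, choose one that minimizes
$$H(J)+\beta d\;\mathbb E\big|\chi(x)-\mathbb E[\chi(x)\mid J]\big|^2,$$
where $J$ is the cell containing $x$ and $H$ is entropy. Comparison with the trivial partition gives $H(J)\le\beta d$.

Take a cell $j$ of probability $\alpha_j>0$ and a subset $E$ of it with conditional probability $a\in(0,1)$. Let $\Delta=\mathbb E[\chi\mid E]-\mathbb E[\chi\mid J=j]$. Splitting off $E$ raises the entropy by at most $\alpha_ja\log(e/a)$. It lowers the mean squared error by at least $\alpha_ja|\Delta|^2$. By minimality, $\beta d|\Delta|^2\le\log(e/a)$.

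If $E$ is the event in (A.4) for the conditional law in cell $j$, then $t\le\sqrt L|\Delta|$ by Cauchy–Schwarz. So each of these conditional laws satisfies (A.4).

**Step 2.** By Gram–Schmidt and padding, we may assume that the measured directions $u_s$ are orthonormal. The vector $\gamma$ of observations is then standard normal. Each $u_s=u_s(\gamma)$ depends only on observations from earlier batches, $x=x(\gamma)$, and
$$\mathbb E[h(x)\mid\gamma]=\sum_s\gamma_s\langle u_s,\Phi(x)\rangle.\tag{A.5}$$
Let $\tau$ be the triangular map for the event $\{J=j\}$. Define a new method that, having observed $\gamma$, acts as though it had observed $\tau(\gamma)$. It measures along $u_s(\tau(\gamma))$ and outputs $x'=x(\tau(\gamma))$. Because $\tau$ is triangular, this respects the batches. The new directions are again orthonormal, so $\gamma$ is again standard normal. Hence $x'$ has the law of $x$ given $J=j$.

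Formula (A.5) also holds for the new method. If we replace the factor $\gamma_s$ in it by $\tau_s(\gamma)$, its expectation becomes $\mathbb E[h(x)\mid J=j]$. By Bessel's inequality, this replacement changes the sum by at most $C_0|\tau(\gamma)-\gamma|$. Therefore
$$\mathbb E(g+h)(x')\ge\mathbb E[(g+h)(x)\mid J=j]-C_0\sqrt{2\log(1/\alpha_j)}.$$
The average of the right side with weights $\alpha_j$ is at least $\mathbb E(g+h)(x)-C_0\sqrt{2H(J)}$. So some $j$ has the required property. ∎

**Smoothing.** Replace each coordinate of $x'$, independently with probability $\lambda$, by a uniform element of $T_L$, and call the result $X$. A centered additive function of $X$ equals $(1-\lambda)$ times the corresponding centered function of $x'$, plus a sum of conditionally independent, bounded, centered terms. By (A.4) and Hoeffding's inequality, $X$ is diffuse. Lemma 1 with $J=(x',X)$ gives
$$|\mathbb Eh(X)-\mathbb Eh(x')|\le C_0\sqrt{\lambda d\log L},\tag{A.6}$$
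however $x'$ depends on $h$.

**Lemma 6.** *Suppose $\nu_l(t)\ge\lambda/L$ for all $l$ and $t\in T_L$.*

*(a) For each $x\in T_L^d$, $\mathbb E\|\hat\Phi(x)-\Phi^{\le p}(x)\|^2\le C_1d^p/N$.*

*(b) If $N\ge d^p$, then $\mathbb E\max_{T_L^d}|\hat h-h^{\le p}|\le C_1(d^{p+1}/N)^{1/2}$.*

*Proof.* For $y\sim\nu$, put $W=d^{-1/2}\sum_l(1\{y_l=x_l\}/\nu_l(x_l)-1)$. This variable is sub-Gaussian with constant $C_1$, and $|W|\le C_1\sqrt d$. Lemma 2 gives
$$|Q(y,x)|\le C_1d^{p/2}(1+|W|)^p.$$
The vector $\hat\Phi(x)$ is an average of $N$ independent copies of $\Phi(y)Q(y,x)$, whose mean is $\Phi^{\le p}(x)$. This proves (a).

For (b) with $p=1$, the error is bounded by a sum of at most $1+dL$ absolute errors of sample means. Each has expectation at most $C_1/\sqrt N$.

For $p\ge2$ we also have $|Q|\le C_1d^{p-1}(1+W^2)$. Condition on $h$, and use this bound on all but two factors of $Q$. Hölder's inequality gives, for $k\ge2$,
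$$\mathbb E_y|h(y)Q(y,x)|^k\le\tfrac12k!\,a^2b^{k-2},\qquad a^2=C_1d^p\|h\|_{L^4(\nu)}^2,\quad b=C_1d^{p-1}\|h\|_\infty.$$
Bernstein's maximal inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10 and Corollary 2.6) bounds the expected maximum error over at most $L^d$ points by $C_1(a\sqrt{d/N}+bd/N)$. Finally, $\mathbb E\|h\|_{L^4(\nu)}\le C_0$ and $\mathbb E\|h\|_\infty\le C_0\sqrt d$. ∎

## Appendix B. Proof of Theorem 1

Consider a one-shot competitor with $n$ measurements and value $V$. Fixing its random seed suitably, we may assume that it is deterministic.

**Step 1.** Round its output, apply Lemma 5 with $g=0$, and smooth. Choose $L$ large, and then $\beta$ and $\lambda$ small, depending only on $(M,\varepsilon)$. We obtain a one-shot method with diffuse output $X$ and
$$\mathbb Eh(X)\ge V-\varepsilon\sqrt d/4.$$
Let $\nu$ be the product of the marginals of $X$. Let $P$ be the fixed projection onto the measured directions. Since $X$ is independent of $(I-P)G$, Lemmas 1 and 4 give
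$$|\mathbb Eh^{>p}(X)|=|\mathbb E\langle G,P\Phi^{>p}(X)\rangle|\le C_1\sqrt d\,(n/d^{p+1})^{1/4}.\tag{B.1}$$

**Step 2.** Draw the design $D$ from $\nu$, independently of $(G,X)$. Let $P_D$ project onto the span of the $\Phi(X^i)$. The region (7) is $\{x:\|P_D\Phi^{>p}(x)\|\le\delta\}$. Lemma 4 and Markov's inequality give
$$\mathbb P(X\notin B\mid D)\le C_1\delta^{-2}(N/d^{p+1})^{1/2}.$$
When $X\notin B$, move it to a fixed point of $B$. By Lemma 1, applied conditionally on $D$,
$$\mathbb E\max_Bh^{\le p}\ge\mathbb Eh^{\le p}(X)-C_1\delta^{-1}\sqrt d\,(N/d^{p+1})^{1/4}.$$

**Step 3.** Lemma 6(b) gives $\mathbb Eh^{\le p}(\hat x)\ge\mathbb E\max_Bh^{\le p}-C_1\sqrt d\,(d^p/N)^{1/2}$. Given $D$, the point $\hat x$ is a function of $P_DG$. Hence Lemma 1 gives
$$|\mathbb Eh^{>p}(\hat x)|=|\mathbb E\langle G,P_D\Phi^{>p}(\hat x)\rangle|\le\delta\sqrt{2d\log L}.$$
Designs for which (7) is empty contribute zero here, because $\hat x$ is then fixed.

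Choose $\delta$ small and then $C$ large. The three steps give $\mathbb Eh(\hat x)\ge V-\varepsilon\sqrt d/2$ whenever $n,N\le d^{p+1}/C$ and $N\ge Cd^p$. None of the constants depends on the competitor, and $\nu$ does not depend on $N$. Applying this to a competitor whose gap is within $\varepsilon/2$ of the infimum proves the theorem. ∎

## Appendix C. Proof of Theorem 2

Round the competitor's output to $T_L^d$, and pad each batch to $n=\lfloor d^{p+1}/C\rfloor$ measurements. We convert the batches in order. Suppose that batches $1,\dots,i-1$ are marginal-means batches and that each remaining batch has $n$ measurements.

**Step 1.** Condition on the current random seed and on the earlier fits. Let $P_0$ project onto the directions measured by those fits. Then $h=g+\langle G,\Phi_0\rangle$, where $g$ is known and $\Phi_0=(I-P_0)\Phi$. The process $G$ is still isonormal on the range of $I-P_0$, and we work in that space. The kernel of $\Phi_0$ is dominated by $K$, so it satisfies Assumption 1.

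The rest of the method is now deterministic. Apply Lemma 5 to it, and smooth its output using fresh randomness. The new output $X$ is conditionally diffuse. The construction is measurable in the conditioning variables, since it uses only finite choices and conditional quantile functions. By Lemma 5, and by (A.6) applied unconditionally, the value falls by at most $C_0(\sqrt{\beta d}+\sqrt{\lambda d\log L})$.

**Step 2.** Keep the same conditioning. Batch $i$ measures a fixed subspace $E$ of dimension at most $n$. Replace it by a marginal-means batch whose design $D$ is drawn from the product of the marginals of $X$. The fit reveals $G$ on $E_D=\mathrm{span}\{\hat\Phi_0(x):x\in T_L^d\}$.

Let $\Pi$ project onto the orthogonal complement of $E_D$ in $E+E_D$. Its rank is at most $n$. With a simulated independent copy $G'$, put
$$\tilde G=(I-\Pi)G+\Pi G'.$$
Given $D$, this is isonormal and independent of $\Pi G$. Run the method of Step 1 on $\tilde G$. This is possible for batch $i$, because the fit and $G'$ determine $\tilde G$ on $E$. A later measurement $\langle\tilde G,u\rangle$ needs only the single measurement $\langle G,(I-\Pi)u\rangle$.

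The pair $(\tilde G,X)$ is independent of $D$, and has the law that $(G,X)$ had in Step 1. Also $\mathbb E\langle G,\Pi\Phi_0(X)\rangle=0$. The value therefore falls by exactly $\mathbb E\langle\tilde G,\Pi\Phi_0(X)\rangle$. Since $\Pi\hat\Phi_0=0$, Lemmas 4 and 6(a) give
$$\mathbb E\|\Pi\Phi_0(X)\|^2\le2\,\mathbb E\|\Pi\Phi_0^{>p}(X)\|^2+2\,\mathbb E\|\Phi_0^{\le p}(X)-\hat\Phi_0(X)\|^2\le C_1\Big\{\Big(\frac n{d^{p+1}}\Big)^{1/2}+\frac{d^p}N\Big\}.$$
By Lemma 1, the loss is at most $C_1C^{-1/4}\sqrt d$.

After $r$ conversions, the total loss divided by $\sqrt d$ is at most
$$C_0\sqrt{\log(2L)}/L+rC_0\big(\sqrt\beta+\sqrt{\lambda\log L}\big)+rC_1C^{-1/4}.$$
Choose $L$, then $\beta$ and $\lambda$, and then $C$, so that this is at most $\varepsilon$. ∎

## Appendix D. Proof of Theorem 3

Here $c,C$ depend only on $(T,r_A,\eta,\theta)$. Expanding a random field about an interior point and restricting it to a band is a device from spin glass theory (Subag, 2024).

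**Step 1: comparison inequalities.** Write $Y=Y_{\mu,p}$ and $R=h-Y$, which are independent. The process $Z_{\mu,j}$ has feature map $\{\eta(2\theta)^j/j!\}^{1/2}u_j$, where $u_j(z)=e^{-\theta|z|^2}z^{\otimes j}$. On the unit ball, $u_j$ is $(j+2\theta)$-Lipschitz, and
$$u_0(z)(z-z')=u_1(z)-u_1(z')-\{u_0(z)-u_0(z')\}z'.$$
It follows that
$$c|z-z'|^2\le\mathbb E\{Y(x)-Y(x')\}^2\le C|z-z'|^2,\qquad\mathbb E\{R(x)-R(x')\}^2\le\frac{C^p}{p!}|z-z'|^2.\tag{D.1}$$
The Sudakov–Fernique inequality gives $c\sqrt d\le\mathbb E\max Y\le C\sqrt d$, by comparison with a linear process. It also gives
$$\mathbb E\max(Y+tR)\le(1+t^2C^p/p!)^{1/2}\,\mathbb E\max Y.$$
Taking $t=1$ proves the upper bound in (ii). The middle inequality in (ii) is Jensen's. Taking $t=\pm\sqrt\varepsilon$ shows that, for any random point $\hat x$,
$$\mathbb EY(\hat x)\ge\mathbb E\max Y-\varepsilon\sqrt d\quad\Longrightarrow\quad|\mathbb ER(\hat x)|\le C\sqrt{\varepsilon d}.\tag{D.2}$$

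**Step 2: no method exceeds $v_p$.** Take a one-shot method with $o(d^{p+1})$ measurements and value $V$. Construct the diffuse output $X$ of Appendix B, and put $\mu=\mathbb EX$. The kernel of $R$ is bounded in absolute value by $C|\langle z,z'\rangle|^{p+1}$. For fixed $x'$, the quantity $\langle z,z'\rangle$ is a centered additive function of $X$. So (A.2), (A.3) and the argument for (B.1) give $\mathbb ER(X)=o(\sqrt d)$. Hence
$$V\le\mathbb EY_{\mu,p}(X)+(\varepsilon+o(1))\sqrt d\le(v_p+\varepsilon+o(1))\sqrt d.\tag{D.3}$$

**Step 3: $h^{\le p}$ and $Y$ agree on the shell.** Let $\nu$ have means $\mu_l$ and variances $s_l$, with average $s$. Both processes contain $A$ exactly, so it suffices to compare their parts from $Z$. Put $t_l=x_l-\mu_l$. A feature map for $Z/\sqrt\eta$ is $\bigotimes_l\psi(t_l)$, where
$$\psi(t)=e^{-\theta t^2/d}\sum_{i\ge0}\{(2\theta/d)^i/i!\}^{1/2}\,t^ie_i$$
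and the $e_i$ are orthonormal. Let $\bar\psi_l$ be the mean of $\psi(t_l)$ under $\nu_l$.

For complex $w$ with $|w|=1$, set $a_l=\bar\psi_l+w\{\psi(t_l)-\bar\psi_l\}$. Let $b_l$ be $\psi(t_l)$ with its $e_i$ component multiplied by $w^i$. The coefficient of $w^j$ in $\bigotimes a_l$ is the ANOVA term of order $j$. In $\bigotimes b_l$, it is the term corresponding to $Z_{\mu,j}$.

Up to $O(d^{-2})$, the $e_0$ components of $a_l$ and $b_l$ are
$$1-\theta\{s_l+w(t_l^2-s_l)\}/d\qquad\text{and}\qquad1-\theta t_l^2/d.$$
Both $e_1$ components equal $w\sqrt{2\theta/d}\,t_l+O(d^{-3/2})$. The remaining components have norm $O(1/d)$. On the shell, $d^{-1}\sum_lt_l^2=s+O(d^{-1/4})$. Therefore each of $\prod_l\|a_l\|^2$, $\prod_l\|b_l\|^2$ and $\prod_l\langle a_l,b_l\rangle$ equals $1+O(d^{-1/4})$.

Thus $\|\bigotimes a_l-\bigotimes b_l\|^2=O(d^{-1/4})$, uniformly in $w$. The same bound holds for each coefficient of $w^j$. Summing over $j\le p$ and taking a Gaussian maximum over at most $L^d$ points gives
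$$\mathbb E\max_B|h^{\le p}-Y_{\mu,p}|=o(\sqrt d).\tag{D.4}$$

**Step 4: the shell estimator attains $v_p$.** Let $\mu^*$ attain $v_p$. The restriction of $Y_{\mu^*,p}$ to $T_L^d$ is determined by $O(d^p)$ linear measurements. The method that makes them and returns the maximizer has value $\mathbb E\max_{T_L^d}Y_{\mu^*,p}$. For large $L$ this is at least $(v_p-\varepsilon)\sqrt d$, since by (D.1) the bound (A.1) also holds for $Y_{\mu^*,p}$.

Apply (D.3) to this method. It yields a diffuse $X$ with mean $\mu$ and $\mathbb EY_{\mu,p}(X)\ge(v_p-2\varepsilon-o(1))\sqrt d$. Let $\nu$ be the product of its marginals. By (A.2), $X$ lies in the shell of $\nu$ with probability $1-o(1)$. Lemma 1 then gives $\mathbb E\max_BY_{\mu,p}\ge(v_p-2\varepsilon-o(1))\sqrt d$.

By (D.4) and Lemma 6(b), the shell estimator satisfies $\mathbb EY_{\mu,p}(\hat x)\ge(v_p-3\varepsilon)\sqrt d$ for large $d$. Since $\mathbb E\max Y_{\mu,p}\le v_p\sqrt d$, (D.2) gives
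$$\mathbb Eh(\hat x)\ge(v_p-3\varepsilon-C\sqrt\varepsilon)\sqrt d.$$
As $\varepsilon$ is arbitrary, this and (D.3) prove (i).

**Step 5: each step is strict.** Let $\mu$ attain $v_p$, and put $j=p+1$. By (D.1) and Sudakov–Fernique, there is $c_0>0$, independent of $p$, such that the expected supremum of $Y$ over $\{|z|<c_0\}$ is at most $v_p\sqrt d/2$. We claim that every fixed nonempty compact set $S\subset\{x\in\mathcal X:|z|\ge c_0\}$ satisfies
$$\mathbb E\max_SY\le C^j\big(\sqrt{j!}\;\mathbb E\max_SZ_{\mu,j}+1\big).\tag{D.5}$$

For unit vectors $e,e'$ we have $\|e^{\otimes j}-e'^{\otimes j}\|\ge\min_\pm|e\pm e'|$. Since $\|u_j\|\ge e^{-\theta}c_0^j$ on $S$, it follows that
$$\varrho(z,z'):=\min_\pm|z\pm z'|\le C^j\big(\|u_j(z)-u_j(z')\|+\big||z|-|z'|\big|\big).$$
We use the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1). It states that the expected supremum of a centered GP with canonical metric $\varrho_0$ is within universal factors of
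$$\gamma_2(S,\varrho_0)=\inf\sup_{z\in S}\sum_{k\ge0}2^{k/2}\varrho_0(z,S_k),$$
where the infimum is over subsets with $|S_0|=1$ and $|S_k|\le2^{2^k}$. Apply it to the process with feature map $(u_j(z),|z|)$. This bounds $\gamma_2(S,\varrho)$ by the right side of (D.5). Using $S_{k-1}\cup(-S_{k-1})$ as the $k$-th subset shows that $\gamma_2(S\cup(-S),|\cdot|)\le C\{\gamma_2(S,\varrho)+1\}$. With (D.1), this proves (D.5).

Now fix $t\in(0,1/2]$. Let $Y'$ be an independent copy of $Y$, and let $x_t$ maximize $Y+tY'$. By Gaussian concentration, the maximum is $\sqrt{1+t^2}\,v_p\sqrt d+O_P(1)$, and $x_t$ has $|z|\ge c_0$ with probability $1-o(1)$. The process $tY-Y'$ is independent of $x_t$, so its value there is $O_P(1)$. Hence
$$Y(x_t)=\frac{v_p\sqrt d}{\sqrt{1+t^2}}+O_P(1),\qquad Y'(x_t)=\frac{t\,v_p\sqrt d}{\sqrt{1+t^2}}+O_P(1).$$
Let $S=\{x:|z|\ge c_0,\ Y(x)\ge(1-t^2)v_p\sqrt d\}$, which depends only on $Y$. It contains $x_t$ with probability $1-o(1)$. Concentration given $Y$ then shows that $\mathbb E[\max_SY'\mid Y]\ge tv_p\sqrt d/2$ with probability $1-o(1)$.

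The process $Z_{\mu,j}$ is also independent of $Y$. By (D.5) and concentration, $\max_SZ_{\mu,j}\ge bt\sqrt d$ with probability $1-o(1)$, where $b=c^j/\sqrt{j!}$. Since $\max(Y+Z_{\mu,j})$ concentrates about its mean,
$$v_{p+1}\ge v_p-Ct^2+bt-o(1).$$
Take $t=b/(2C)$, decreasing $c$ if necessary so that $t\le1/2$. This proves the lower bound in (ii). ∎

## Appendix E. Proofs of Propositions 4 and 5 and Corollary 1

**Proof of Proposition 4.** Put $b(s)=\sqrt{2\eta\theta}\,e^{-\theta s}$. With independent copies $(A_l,\gamma_l)$ of $(A_1,\gamma)$,
$$Y_{\mu,1}(x)=Z_{\mu,0}(x)+d^{-1/2}\sum_l\big\{A_l(x_l)+b(|z|^2)\gamma_l(x_l-\mu_l)\big\},\qquad\mathbb E\sup|Z_{\mu,0}|\le1.$$
For the lower bound, take independent copies $(U_l,A_l,\gamma_l,X_l)$ of a coupling in (9), and set $\mu_l=U_l$ and $x_l=X_l$. The center is independent of the $(A_l,\gamma_l)$, and $\mathbb E[\gamma U]=0$. The law of large numbers gives the bound.

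For the upper bound, let $\mu$ attain $v_1$. Cover $\mathcal X$ by $k$ closed pieces on each of which $|z|^2$ varies by at most $1/k$. By Gaussian concentration, for fixed $k$ one piece has expected maximum $v_1\sqrt d-O(1)$. Let $x$ be the maximizer on that piece, and let $l$ be an independent uniform index. Then $(\mu_l,A_l,\gamma_l,x_l)$ is an admissible coupling. Its objective in (9) is at least $v_1-C/k-o(1)$. ∎

**Proof of Corollary 1.** (a) Put $u=\mathbb P(X=1\mid U)$. Then $\mathbb E[\gamma X\mid U]\le I(u)$ and $\mathbb E[(X-U)^2\mid U]\ge u(1-u)$. Both are equalities when $U=u$ is constant and $X=1\{\gamma>F^{-1}(1-u)\}$.

Regard $I$ as a function of $w=u(1-u)\in[0,1/4]$. With $u=F(y)$ and $y\ge0$, we have $dI/dw=y/(2F(y)-1)$. This increases in $y$ and so decreases in $w$. Thus $I$ is concave in $w$, and Jensen's inequality reduces (9) to $\max_wb(w)I$. The concave function $\log I-\theta w$ has derivative $\pi-\theta$ at $w=1/4$. The maximum is therefore at $w=1/4$ exactly when $\theta\le\pi$.

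For uniform $\nu$, the shell is the whole cube, and $\mathbb E\max Y_{\mu,1}=\sqrt{\theta d/\pi}\,e^{-\theta/4}$. By Lemma 6(b), (D.4) and (D.2), the classical estimator has this value up to $o(\sqrt d)$.

(b) Let $\mu=(1/2,\dots,1/2)$. The uniform marginal mean $m_l$ has kernel $(e^{-\theta/6}+o(1))e^{-\theta(s-t)^2/d}$. So $m_l'(1/2)$ has standard deviation of order $d^{-1/2}$, while $\mathbb E\sup|m_l''|=O(1/d)$. The covariance of $m_l'(1/2)$ with $\partial_lh(\mu)=\sqrt{2\theta/d}\,\gamma_l$ is $(2\theta/d)(e^{-\theta/12}+o(1))$, so their correlation tends to one.

Hence the maximizer of $m_l$ equals $x_l^\circ=1\{\gamma_l>0\}$ with probability $1-o(1)$. By (A.1) and $\mathbb E\|h\|_\infty^2=O(d)$, the value of the rule is $\mathbb Eh(x^\circ)+o(\sqrt d)$. Also $\mathbb Eh(x^\circ)=\mathbb EY_{\mu,1}(x^\circ)=\sqrt{\theta d/\pi}\,e^{-\theta/4}$.

By Cauchy–Schwarz, (9) is at most $\max_s\sqrt{2\theta s}\,e^{-\theta s}=e^{-1/2}$. This is approached as $\theta\to\infty$ by taking $U=1/2$ and letting $X$ be $1/2+\gamma/\sqrt{2\theta}$ clipped to $[0,1]$. ∎

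**Proof of Proposition 5.** Put $\bar h=\int h\,d\nu$, $y_i=h(X^i)-\bar h$ and $\sigma^2=\mathbb Ey_1^2$, which is positive once $T_L$ has two points. Let $o_i$ be the normal scores.

Given $(X^1,X^2)$, the pair $(y_1,y_2)$ is centered Gaussian. Its covariance matrix has mean $\sigma^2I_2$, and changes by $O(1/d)$ when one coordinate of $X^1$ or $X^2$ changes. It therefore equals $\sigma^2I_2+o_P(1)$. The $y_i$ are thus asymptotically pairwise independent and normal, with bounded fourth moments. It follows that the expected squared Wasserstein distance from their empirical law to $N(0,\sigma^2)$ tends to zero. The same holds for the numbers $\sigma o_i$. The two samples have the same ordering, so
$$\mathbb E\,n^{-1}\sum_i(y_i-\sigma o_i)^2\to0.$$

For $p=1$ we have $Q=1+\sqrt d\,W$, with $W$ as in Lemma 6. Since $W^2$ is sub-exponential and $n\ge d$, a union bound gives $\mathbb E\max_xn^{-1}\sum_iQ(X^i,x)^2\le C_1d$. By Cauchy–Schwarz, the fits (5) computed from $(y_i)$ and from $(\sigma o_i)$ differ by $o(\sqrt d)$ in expected maximum norm. The proof of Lemma 6(b) shows that the first fit is within $o(\sqrt d)$ of $h^{\le1}-\bar h$ in the same sense. A shift and a positive scaling do not change a maximizer, so Step 4 of Appendix D applies unchanged. ∎

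## Appendix F. The TAAG kernel satisfies Assumption 1

Let $\psi$ be a feature map for $e^{-\vartheta_l(s-t)^2}$ on $[0,1]$. Write $\psi(t)=\{1-a(t)\}\psi(0)+\psi^\perp(t)$, where $a(t)=1-e^{-\vartheta_lt^2}$ and $\psi^\perp(t)\perp\psi(0)$. Then
$$e^{-\vartheta_l(s-t)^2}\preceq1+\frac1d+\frac{k_l^0(s,t)}d,\qquad k_l^0(s,t)=d(1+d)\,a(s)a(t)+d\,\langle\psi^\perp(s),\psi^\perp(t)\rangle.$$
The functions $a$ and $\psi^\perp$ vanish at zero, and have Lipschitz constants $O(1/d)$ and $O(d^{-1/2})$. Hence $k_l=k_l^0+r_{A,l}$ obeys the bounds in Assumption 1. By the Schur product theorem, each of the two terms of (2) is dominated by a constant multiple of $\prod_l(1+k_l/d)$. ∎
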